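# On finite parametric representations of approximate efficiency sets in convex multiobjective programming

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how many weighted-sum problems are needed to cover the ε-efficiency set of a convex multiobjective program by their approximate solutions, allowing a fixed factor of loss in the precision. We consider the worst case over programs with $p\ge2$ objectives and compact image in the unit ball. The ε-efficiency notion is given by any closed convex co-radiant set $C\not\ni0$ whose closed conical hull is the solid pointed ordering cone. We prove that the number is finite for small ε exactly when the cone is locally a half-space at each of its boundary points in $C$. It has the least possible order $\varepsilon^{-(p-1)/2}$ exactly when an explicit integral converges. For Németh's notions with a compact generating set it is of order $\varepsilon^{-(p-1)/2}$, of order $\varepsilon^{-p/2}$, or infinite. For general $C$ and $p\ge3$, every real exponent not less than $(p-1)/2$ occurs. Under a slightly stronger integral condition, a method that solves only inexact weighted-sum problems attains the least order.

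**Keywords** Multiobjective mathematical programming · ε-efficiency · Co-radiant set · Weighting method · Parametric representation · Optimal transport

**Mathematics Subject Classification (2020)** 90C29 · 52A27 · 90C60

## 1 Introduction

Gutiérrez, Jiménez and Novo (2006) showed that the approximate solutions of Kutateladze (1979), Németh (1986), Helbig (1992) and Tanaka (1995) all arise from one definition, by choosing a convex co-radiant set $C$. For convex programs they described these solutions through approximate solutions of linear scalarizations, with a view to resolution methods. Their parametric representations use a continuum of weights, whereas a method can handle only finitely many. This raises the question of which notions can be represented with finitely many weights, and with how many.

The answer is classical when the error is measured by a norm, or along a direction interior to the ordering cone. The problem then reduces to polyhedral approximation in the Hausdorff distance, and the order is $\varepsilon^{-(p-1)/2}$ (Dudley 1974). Methods with this rate are analysed by Rote (1992), Klamroth and Tind (2007) and Ararat et al. (2023). For multiplicative errors, see Helfrich et al. (2023). The stricter notions behave differently: the error allowed in a weighted problem depends on the weight and vanishes for some weights, so no bound in the Hausdorff distance suffices. We know of no earlier estimates for this situation. The closest result in spirit concerns finite approximation sets of discrete problems, which can be exact in one prescribed objective but in general not in two (see Bazgan et al. 2024).

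In this work we treat all closed sets $C$ at once, under the assumptions of Sect. 2. Let $N_C(\varepsilon)$ be the worst-case number of weights, and let $\tau(l)=\inf_{c\in C}\langle l,c\rangle$. We bound $N_C(\varepsilon)$ from both sides through the volume of the set of weights with small tolerance (Theorem 5.1). We also obtain the following results for small ε.

- $N_C(\varepsilon)$ is finite if and only if $C$ meets the boundary of the ordering cone only at flat points (Theorem 5.2). Hence, for $p\ge3$, no notion whose solutions always shrink to the efficient set has $N_C(\varepsilon)<\infty$ (Corollary 5.3).
- The lower and upper limits of $\varepsilon^{(p-1)/2}N_C(\varepsilon)$ both equal $(\int\tau^{1-p})^{1/2}$, up to factors independent of $C$ (Theorem 5.4).
- Németh's notions with a compact generating set fall into exactly three classes (Theorem 5.5). This also settles the other three classical notions.

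The upper bounds play a volume of weights against a volume of images. We take this idea from the use of Mahler volumes by Arya et al. (2023), where the tolerance is constant. The new point is a packing lemma that allows tolerances of arbitrarily different sizes. The general lower bounds build hard programs by optimal transport. They were suggested by the volume-maximizing property of optimal maps (Kim et al. 2010) and by the asymptotic formula of Gruber (1993) for smooth bodies.

Section 2 fixes the setting, and Sect. 3 introduces finite representations. Section 4 contains the lower bounds, the upper bounds and the method. In Sect. 5 we classify the notions and apply the results to Pareto programs. Section 6 concludes.

## 2 Preliminaries

Let $p\ge2$ and $m=p-1$. We denote by $B$ the closed Euclidean unit ball of $\mathbb R^p$. The ordering cone $D\subset\mathbb R^p$ is closed, convex, pointed and solid, and $D^+$ is its positive polar cone. We fix a unit vector $e\in\operatorname{int}(D)$ and put
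$$\Pi=e+e^\perp,\qquad \Omega=D^+\cap\Pi .$$
The set of weights $\Omega$ is an $m$-dimensional convex body. We write $\pi$ for the orthogonal projection onto $e^\perp$, $|\cdot|$ for $m$-dimensional Lebesgue measure, and $A^\circ$ for the polar in $e^\perp$ of a set $A\subset e^\perp$. A disc is an $m$-dimensional ball. For a nonempty compact set $A\subset\mathbb R^p$ let
$$\sigma_A(l)=\min_{y\in A}\langle l,y\rangle,\qquad g_A(l,y)=\langle l,y\rangle-\sigma_A(l).$$

We consider the program
$$\operatorname{Min}\{f(x):x\in S\},\tag{P}$$
where $f:\mathbb R^n\to\mathbb R^p$ and $\emptyset\ne S\subset\mathbb R^n$. We call (P) a *normalized convex program* if $Y=f(S)$ is a compact subset of $B$ and $Y+D$ is convex. After scaling, this includes every continuous $D$-convex function on a compact convex set.

A set $C$ is co-radiant if $\alpha C\subset C$ for all $\alpha>1$. Throughout, **$C$ is closed, convex and co-radiant, $0\notin C$, and $\operatorname{cl}(\operatorname{cone}(C))=D$.** Then $C+D=C$ by Gutiérrez et al. (2006, Lemma 3.1(v)). As in that paper, for $\varepsilon>0$ and $\delta\ge0$ we put
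$$\mathrm{AE}(f,S,C,\varepsilon)=\{x\in S:f(x)\notin Y+\varepsilon C\},$$
$$\mathrm{AMin}(l\circ f,S,\delta)=\{x\in S:g_Y(l,f(x))\le\delta\}.$$

We fix an arbitrary $\kappa>1$ and put $\gamma=(\kappa-1)/2$. Constants hidden in $\lesssim$ and $\gtrsim$ depend only on $D$, $e$ and $\kappa$. Those in $O(\cdot)$ and $\Theta(\cdot)$ may also depend on $C$.

We use four classical facts in dimension $m$. For the first three, see Schneider (2014).

- (F1) A convex body $T$ contains an ellipsoid of volume at least $m^{-m}|T|$ (John).
- (F2) If $A=-A$ is a convex body, then $|A||A^\circ|\gtrsim1$ (Mahler). For ellipsoids centred at $0$, the product depends only on $m$.
- (F3) $|T-T|\le4^m|T|$ for each convex body $T$ (Rogers and Shephard).
- (F4) Let $\mu$ and $\mu'$ be compactly supported probability measures, with $\mu$ absolutely continuous. There is a convex function, differentiable $\mu$-almost everywhere, whose gradient pushes $\mu$ forward to $\mu'$ (Brenier 1991).

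## 3 Finite parametric representations

The next definition is a finite version, at one precision, of the complete parametric representations of Gutiérrez et al. (2006, Definition 5.7).

**Definition 3.1** *Pairs $(l_j,\delta_j)\in\Omega\times[0,\infty)$, $j=1,\dots,N$, form a representation of size $N$ at precision ε if*
$$\mathrm{AE}(f,S,C,\varepsilon)\subset\bigcup_{j=1}^N\mathrm{AMin}(l_j\circ f,S,\delta_j)\subset\mathrm{AE}(f,S,C,\kappa\varepsilon).$$
*We denote by $N_C(\varepsilon)\in[1,\infty]$ the supremum, over all normalized convex programs, of the least size of such a representation.*

The pairs may depend on the program. For $R\ge\operatorname{dist}(0,C)$ we define
$$\tau_R=\sigma_{C\cap RB},\qquad W_R(t)=t^{-m}\,|\{l\in\Omega:\tau_R(l)\le t\}|,$$
$$\Lambda(R)=R^m\sup_{t>0}W_R(t),\qquad J(R)=R^m\int_\Omega\tau_R^{-m}.$$
On $\Omega$, the functions $\tau_R$ decrease to $\tau=\inf_{c\in C}\langle\cdot,c\rangle\ge0$ as $R\to\infty$. Thus $\Lambda$ and $J$ are nondecreasing, and clearly $\Lambda\le J$. If $\tau_R>0$ on $\Omega$, the identity $\int_\Omega\tau_R^{-m}=m\int_0^\infty W_R(t)\,dt/t$ gives
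$$J(R)\le\Lambda(R)\Big(1+m\log\frac{\max_\Omega\tau_R}{\min_\Omega\tau_R}\Big).\tag{3.1}$$

The following lemma is the usual separation argument, with an error that depends on the weight (compare Gutiérrez et al. 2012).

**Lemma 3.2** *Let (P) be a normalized convex program and $\varepsilon>0$.*

(i) *Let $H\subset C$ and $Z\subset\mathbb R^p$ be nonempty compact convex sets with $Z\cap(Y+\varepsilon C)=\emptyset$. Then there is $l\in\Omega$ such that $g_Y(l,y)<\varepsilon\sigma_H(l)$ for all $y\in Z$.*

(ii) *Let $2/\varepsilon\ge\operatorname{dist}(0,C)$ and $h=\varepsilon\tau_{2/\varepsilon}$. For each $x\in\mathrm{AE}(f,S,C,\varepsilon)$ there is $l\in\Omega$ with $g_Y(l,f(x))<h(l)$. Moreover, whenever $l\in\Omega$ and $h(l)>0$,*
$$\mathrm{AMin}(l\circ f,S,(1+\gamma)h(l))\subset\mathrm{AE}(f,S,C,\kappa\varepsilon).$$

*Proof* Part (i). The set $Y+\varepsilon H+D$ is closed, convex and contained in $Y+\varepsilon C$. Separate it strictly from $Z$. The separating functional lies in $D^+\setminus\{0\}$, so it can be scaled into $\Omega$.

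Part (ii). The first claim is part (i) with $Z=\{f(x)\}$ and $H=C\cap(2/\varepsilon)B$. Suppose now that $f(x)=y+\kappa\varepsilon c$ with $y\in Y$ and $c\in C$. Then $\|c\|\le2/\varepsilon$, so $g_Y(l,f(x))\ge\kappa h(l)>(1+\gamma)h(l)$. □

A weight $l\in\Omega$ with $g_Y(l,y)<h(l)$ is called a *witness* of $y\in Y$. Notice that $h$ is nonnegative, concave and 2-Lipschitz on $\Omega$, and positive at every witness.

**Definition 3.3** *A point $q\in\operatorname{bd}(D)$ is flat if $D$ coincides with a closed half-space in a neighbourhood of $q$.*

For a polyhedral cone, these are the relative interior points of the facets.

**Lemma 3.4** *Let $R\ge\operatorname{dist}(0,C)$.*

(i) *If all points of $C\cap RB\cap\operatorname{bd}(D)$ are flat, there are a finite set $F\subset\Omega$ and $a>0$ such that $\tau_R\ge a\operatorname{dist}(\cdot,F)$ on $\Omega$. In particular, $\Lambda(R)<\infty$.*

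(ii) *Otherwise, $\Lambda(R)=\infty$.*

*Proof* Part (i). By compactness, it suffices to show that each $(\nu,q)\in\Omega\times(C\cap RB)$ has a relative neighbourhood on which $\langle l,c\rangle\ge a\|l-\nu\|$ for some $a>0$. This is clear if $\langle\nu,q\rangle>0$.

If $\langle\nu,q\rangle=0$, then $q$ is flat and $D$ coincides near $q$ with $\{\langle\nu,\cdot\rangle\ge0\}$. So there is $r>0$ such that $c+v\in D$ whenever $c\in D$ is near $q$, $v\in\nu^\perp$ and $\|v\|\le r$. Hence $\langle l,c\rangle$ is at least $r$ times the norm of the projection of $l-\nu$ onto $\nu^\perp$. This projection is injective on $e^\perp$, which contains $l-\nu$, and the claim follows.

Part (ii). Suppose that $\Lambda(R)<\infty$. Take $q\in C\cap RB\cap\operatorname{bd}(D)$ and $\nu\in\Omega$ with $\langle\nu,q\rangle=0$. The convex bodies
$$t^{-1}\big(\{l\in\Omega:\langle l,q\rangle\le t\}-\nu\big)$$
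increase as $t\downarrow0$, and their volumes are at most $\sup_tW_R(t)<\infty$. Their union is therefore bounded, say by $M$. This means that $\|l-\nu\|\le M\langle l,q\rangle$ on $\Omega$. If $\|v\|\le1/M$ and $\langle\nu,v\rangle\ge0$, we obtain
$$\langle l,q+v\rangle\ge\langle l,q\rangle+\langle l-\nu,v\rangle\ge0,\quad\forall l\in\Omega .$$
Thus $q+v\in D$, and $q$ is flat. □

## 4 The number of weights in convex multiobjective programs

### 4.1 Lower bounds

In this subsection, $f$ is the identity and $S=Y\subset B$ is compact and convex. The sets $\mathrm{AMin}$ are then compact and convex. Efficient points are ε-efficient, because $C\subset D\setminus\{0\}$. Let $H\subset C$ be nonempty, compact and convex. By Lemma 3.2(i), a representation of size $N$ yields $\omega_1,\dots,\omega_N\in\Omega$ such that
$$\text{each efficient }y\in Y\text{ satisfies }g_Y(\omega_j,y)<\kappa\varepsilon\sigma_H(\omega_j)\text{ for some }j.\tag{4.1}$$
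Recall that the minimizers of a weight in $\operatorname{int}(D^+)$ are efficient.

**Lemma 4.1** *Let $\mu$ be an absolutely continuous probability measure on $\Omega$. There are a compact convex set $Y_\mu\subset\frac12B$, a Borel set $G\subset\Omega\cap\operatorname{int}(D^+)$ with $\mu(G)=1$, and minimizers $z(l)$ of $\langle l,\cdot\rangle$ on $Y_\mu$, $l\in G$, such that the sets*
$$G(\omega,t)=\{l\in G:g_{Y_\mu}(\omega,z(l))\le t\},\qquad\omega\in\Omega,\ t>0,$$
*have the following properties.*

(i) *If the density of $\mu$ is at most $b$ on $G(\omega,t)$, then $\mu(G(\omega,t))\lesssim(b\,t^m)^{1/2}$.*

(ii) *For $\mu$-almost every $l$, if $t_k\to0$ and $l,l_k\in G(\omega_k,t_k)$, then $\omega_k\to l$ and $l_k\to l$.*

*Proof* Let $U$ be the disc of radius $r$ about $0$ in $e^\perp$. By (F4), there is a convex function $w$ on $\Pi$ whose gradient pushes $\mu$ forward to the uniform distribution on $U$. Choose $G$ of full measure so that $\nabla w$ exists and lies in $U$ at each point of $G$. Replace $w$ by the supremum of its tangent affine functions at the points of $G$. This makes $w$ an $r$-Lipschitz function on $\Pi$ and changes neither $w$ nor $\nabla w$ on $G$. Adding a constant, we assume $w(e)=0$.

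For $l\in G$, define $z(l)\in\mathbb R^p$ by
$$\langle\omega,z(l)\rangle=-w(l)-\langle\nabla w(l),\omega-l\rangle,\quad\forall\omega\in\Pi,$$
and let $Y_\mu$ be the closed convex hull of $z(G)$. Then $\sigma_{Y_\mu}=-w$ on $\Pi$, and
$$g_{Y_\mu}(\omega,z(l))=w(\omega)-w(l)-\langle\nabla w(l),\omega-l\rangle.\tag{4.2}$$
In particular, $z(l)$ minimizes $\langle l,\cdot\rangle$. Since $\pi(z(l))=-\nabla w(l)$ and $|\langle e,z(l)\rangle|\le2r\|l-e\|$, we have $Y_\mu\subset\frac12B$ for some $r$ depending only on $D$ and $e$.

Part (i). We follow the standard volume estimate for sections in Monge–Ampère theory. Let $w^*(s)=\sup_{l\in\Pi}(\langle s,l\rangle-w(l))$ for $s\in e^\perp$, and put
$$v(s)=w^*(s)+w(\omega)-\langle s,\omega\rangle .$$
The function $v$ is convex, lower semicontinuous and nonnegative. For $l\in G$, its value at $\nabla w(l)$ is (4.2), and $l-\omega$ is a subgradient there. So the compact convex set $T=\{s\in U:v(s)\le t\}$ satisfies $\mu(G(\omega,t))=|T|/|U|$.

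Assume $|T|>0$. By (F1), $T$ contains an ellipsoid $s_0+E$ with $E=-E$ and $|E|\gtrsim|T|$. Suppose that $l\in G$ and $\nabla w(l)\in s_0+\frac12E$. Then $l\in G(\omega,t)$, and
$$t\ge v(\nabla w(l)+u)\ge\langle l-\omega,u\rangle,\quad\forall u\in\tfrac12E .$$
Hence $l\in\omega+2tE^\circ$. It follows that
$$|\tfrac12E|/|U|\le b\,(2t)^m|E^\circ|\lesssim b\,t^m/|E|,$$
and therefore $|T|^2\lesssim b\,t^m$.

Part (ii). The convex function $w^*$ is finite on $\nabla w(G)$, which is dense in $U$. So it is differentiable almost everywhere in $U$. Take $l\in G$ such that $w^*$ is differentiable at $s=\nabla w(l)$. Then $l$ is the only point at which $s$ is a subgradient of $w$.

Let $(\omega,l',s')$ be a cluster point of $(\omega_k,l_k,\nabla w(l_k))$. By (4.2) for $l$, we have $s\in\partial w(\omega)$, so $\omega=l$. Moreover $s'\in\partial w(l')$, and (4.2) for $l_k$ gives $w(l)=w(l')+\langle s',l-l'\rangle$. Thus $s'\in\partial w(l)=\{s\}$, and so $l'=l$. □

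**Proposition 4.2**

(i) *Let $K_0=4\kappa\max_{l\in\Omega}\|l\|$. If $\operatorname{dist}(0,C)\le R\le1/(K_0\varepsilon)$, then $N_C(\varepsilon)\gtrsim\Lambda(R)^{1/2}$.*

(ii) *If $C\subset\operatorname{int}(D)$, then $\liminf_{\varepsilon\downarrow0}\varepsilon^{m/2}N_C(\varepsilon)\gtrsim(\int_\Omega\tau^{-m})^{1/2}$.*

(iii) *If $C$ meets $\operatorname{bd}(D)$, then $\liminf_{\varepsilon\downarrow0}\varepsilon^{p/2}N_C(\varepsilon)>0$.*

*Proof* Part (i). Let $H=C\cap RB$. Fix $t>0$ such that $\Omega_t=\{l\in\Omega:\tau_R(l)\le t\}$ has positive measure. In estimating $\Lambda(R)$ we may assume $t\le\max_\Omega\tau_R$. Apply Lemma 4.1 to the uniform distribution $\mu$ on $\Omega_t$, and put
$$Y=Y_\mu+2\kappa\varepsilon\operatorname{conv}(H\cup\{te\}).$$
The choice of $K_0$ gives $Y\subset B$. On $\Omega$ we have $\sigma_Y=\sigma_{Y_\mu}+2\kappa\varepsilon\min\{\tau_R,t\}$.

For $l\in G\cap\Omega_t$, let $c(l)$ minimize $\langle l,\cdot\rangle$ on $H$. The point $z(l)+2\kappa\varepsilon c(l)$ minimizes $\langle l,\cdot\rangle$ on $Y$, so it is efficient. By (4.1), for some $j$,
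$$g_{Y_\mu}(\omega_j,z(l))+2\kappa\varepsilon\max\{\tau_R(\omega_j)-t,0\}<\kappa\varepsilon\tau_R(\omega_j).$$
This forces first $\tau_R(\omega_j)<2t$, and then $l\in G(\omega_j,2\kappa\varepsilon t)$. By Lemma 4.1(i),
$$1\lesssim N\big((\varepsilon t)^m/|\Omega_t|\big)^{1/2}.$$
Hence $N\gtrsim(R^mW_R(t))^{1/2}$, and we take the supremum over $t$.

Part (ii). Fix $R\ge\operatorname{dist}(0,C)$ and $H=C\cap RB$. The function $\tau_R$ is continuous and positive on $\Omega$. Let $I_R=\int_\Omega\tau_R^{-m}$, let $\mu$ have density $\tau_R^{-m}/I_R$, and take $Y=Y_\mu$.

Denote by $G_\eta$ the set of those $l\in G$ for which $l\in G(\omega,\eta)$ implies $\tau_R\ge\tau_R(\omega)/2$ on $G(\omega,\eta)$. These sets increase as $\eta\downarrow0$, and their union has full measure by Lemma 4.1(ii). Fix $\eta$ so that $G_\eta$ has outer $\mu$-measure at least $1/2$.

Let $\kappa\varepsilon\max_\Omega\tau_R\le\eta$. By (4.1), the $N$ sets $G(\omega_j,\kappa\varepsilon\tau_R(\omega_j))$ cover $G$. If one of them meets $G_\eta$, the density on it is at most $2^m\tau_R(\omega_j)^{-m}/I_R$. By Lemma 4.1(i), its measure is $\lesssim(\varepsilon^m/I_R)^{1/2}$. Therefore $\varepsilon^{m/2}N\gtrsim I_R^{1/2}$. Take the lower limit in ε, and then let $R\to\infty$ by monotone convergence.

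Part (iii). Take $q\in C\cap\operatorname{bd}(D)$, $\nu\in\Omega$ and $\lambda\in\operatorname{int}(D^+)$ with $\langle\nu,q\rangle=0$ and $\langle\lambda,q\rangle=1$. Choose $u$ with $\langle\nu,u\rangle=1$ and $\langle\lambda,u\rangle=0$. With $V=\nu^\perp\cap\lambda^\perp$ we have $\mathbb R^p=V\oplus\mathbb Rq\oplus\mathbb Ru$. Let $Y$ be the convex hull of the points
$$y(\xi,s)=\xi+(\|\xi\|^2+s)\,q+r\exp(-s/\varepsilon)\,u,\qquad \xi\in V\cap rB,\quad 0\le s\le r .$$
Let $\xi^*$ be the functional that equals $\langle\xi,\cdot\rangle$ on $V$ and vanishes at $q$ and $u$. Fix $r>0$, independent of ε, so small that $Y\subset B$ and $\lambda-2\xi^*\in\operatorname{int}(D^+)$ for all such $\xi$. The weight $\lambda-2\xi^*+(\varepsilon/r)\exp(s/\varepsilon)\nu$ takes at $y(\xi',s')$ the value
$$\|\xi'-\xi\|^2-\|\xi\|^2+s'+\varepsilon\exp((s-s')/\varepsilon).$$
This is least at $(\xi',s')=(\xi,s)$. So every $y(\xi,s)$ is efficient.

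Apply (4.1) with $H=\{q\}$. Only weights with $\langle\omega_j,q\rangle>0$ can satisfy the inequality there. For such a weight,
$$\langle\omega_j,y(\xi,s)\rangle/\langle\omega_j,q\rangle=\varphi(\xi)+\psi(s),$$
where $\varphi(\xi)-\|\xi\|^2$ is linear and $\psi(s)=s+a\exp(-s/\varepsilon)$ for some $a\in\mathbb R$. The inequality requires both $\varphi(\xi)$ and $\psi(s)$ to be within $\kappa\varepsilon$ of their minima.

The first condition confines $\xi$ to a ball of radius $(\kappa\varepsilon)^{1/2}$. The derivative $\psi'$ is monotone, and $|\psi'|\ge1/2$ outside an interval of length $\varepsilon\log3$. So the second condition confines $s$ to a set of length at most $(4\kappa+\log3)\varepsilon$. Since $\dim V=p-2$, each weight accounts for a fraction $O(\varepsilon^{p/2})$ of the parameters $(\xi,s)$. □

*Remark 4.3* We used only that the covering sets are closed and convex. Hence Proposition 4.2 remains true if arbitrary lower semicontinuous quasiconvex scalarizing functions are allowed in Definition 3.1.

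### 4.2 Upper bounds

**Lemma 4.4** *Let $M\ge1$, let $A\subset MB$ be nonempty and compact, and let $h:\Omega\to[0,\infty)$ be concave and $M$-Lipschitz. Consider $l_i\in\Omega$, $y_i\in MB$ and $M\ge t_1\ge\dots\ge t_N>0$ such that*

(a) *$g_A(\cdot,y_i)\ge0$ on $\Omega$, $g_A(l_i,y_i)\le Mt_i$ and $h(l_i)\le Mt_i$ for all $i$;*

(b) *$\langle l_i,y_j-y_i\rangle\ge t_i$ whenever $i<j$.*

*Then, with constants that also depend on $M$,*
$$N\lesssim\sup_{t>0}t^{-m}|\{h\le t\}|,\qquad N^2\lesssim\int_\Omega h^{-m},\qquad N^2\lesssim t_N^{-m}|\{h\le4Mt_1\}|.\tag{4.3}$$

*Proof* Put $L=2M$, $\lambda=1/(10L)$ and $g_i=g_A(\cdot,y_i)$. Each $g_i$ is convex, each $g_j-g_i$ is affine, and all these functions are $L$-Lipschitz.

Fix $l_0$ in the relative interior of $\Omega$. Replace each $l_i$ by $l_i+\theta t_i(l_0-l_i)$, where the constant $\theta>0$ satisfies $\theta M\le1$ and $\theta L\operatorname{diam}(\Omega)\le1/2$. Now
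$$g_i(l_i)\le Lt_i,\qquad h(l_i)\le Lt_i,\qquad(g_j-g_i)(l_i)\ge t_i/2\quad(i<j).$$
Moreover, $\Omega$ contains the disc of radius $rt_i$ about $l_i$, for a constant $r\in(0,1]$.

*Step 1: two families of sets.* Define
$$T_i=\{v\in e^\perp:l_i+v\in\Omega,\ g_i(l_i+v)\le2Lt_i\},\qquad E_i=T_i\cap(-T_i),\qquad P_i=t_iT_i^\circ .$$
The convex body $T_i$ contains the disc of radius $rt_i$ about $0$, so $P_i\subset r^{-1}B$. Since $E_i^\circ=\operatorname{conv}(T_i^\circ\cup-T_i^\circ)\subset T_i^\circ-T_i^\circ$, facts (F2) and (F3) give
$$|E_i|\,|P_i|\gtrsim t_i^m.\tag{4.4}$$
As $h$ is concave and nonnegative and $E_i$ is symmetric,
$$h\le2h(l_i)\le2Lt_i\quad\text{on }l_i+E_i.\tag{4.5}$$

*Step 2: no point lies in more than $8L+1$ of the sets $l_i+\lambda E_i$.* Let $\omega=l_i+\lambda v$ with $v\in E_i$, and let $j>i$. The affine function $g_j-g_i$ is at least $t_i/2$ at $l_i$ and at least $-2Lt_i$ at $l_i+v$. Hence
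$$(g_j-g_i)(\omega)\ge(1-\lambda)t_i/2-2\lambda Lt_i\ge t_i/4 .$$
Suppose that $\omega$ lies in the sets with indices $i_1<\dots<i_k$. Adding the inequalities for consecutive indices gives $(k-1)t_{i_k}/4\le g_{i_k}(\omega)\le2Lt_{i_k}$.

*Step 3: no point lies in more than $8L+1$ of the sets $\pi(y_i)-\lambda P_i$.* We first show that
$$\langle u,\omega-l_i\rangle\le g_i(\omega)+t_i,\quad\forall u\in P_i,\ \forall\omega\in\Omega.\tag{4.6}$$
This is clear if $\omega-l_i\in T_i$. Otherwise $s=Lt_i/g_i(\omega)<1$, and $s(\omega-l_i)\in T_i$ by convexity. So the left side is at most $t_i/s\le g_i(\omega)$.

Suppose that the vectors $\pi(y_i)-\lambda u_i$, with $u_i\in P_i$, coincide for the indices $i_1<\dots<i_k$. For these indices put
$$\tilde g_i(\omega)=g_i(\omega)+\lambda\big(t_i-\langle u_i,\omega-l_i\rangle\big).$$
Any two of these functions differ by a constant on $\Omega$. By (4.6), $\tilde g_i\ge(1-\lambda)g_i\ge0$. For $i<j$, evaluation at $l_i$ gives
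$$\tilde g_j-\tilde g_i\ge(1-\lambda)\big(g_i(l_i)+t_i/2\big)-g_i(l_i)-\lambda t_i\ge t_i/4 .$$
Therefore $(k-1)t_{i_k}/4\le\tilde g_{i_k}(l_{i_k})\le2Lt_{i_k}$.

*Step 4: counting.* The sets of Step 3 lie in a fixed disc, so $\sum_i|P_i|\lesssim1$. By (4.4) and (4.5),
$$|P_i|^{-1}\lesssim t_i^{-m}|E_i|\lesssim\sup_{t>0}t^{-m}|\{h\le t\}|,$$
which proves the first estimate. Next, by the Cauchy–Schwarz inequality,
$$N^2\le\sum_i|P_i|\sum_i|P_i|^{-1}\lesssim\sum_it_i^{-m}\,|l_i+\lambda E_i| .$$
The other two estimates follow from this, (4.5) and Step 2. □

**Proposition 4.5**

(i) *If $2/\varepsilon\ge\operatorname{dist}(0,C)$, then $N_C(\varepsilon)\lesssim\min\{\Lambda(2/\varepsilon),J(2/\varepsilon)^{1/2}\}$.*

(ii) *If $C=H+D$ with $H$ compact, and all points of $C\cap\operatorname{bd}(D)$ are flat, then $N_C(\varepsilon)=O(\varepsilon^{-p/2})$.*

*Proof* Consider a normalized convex program. Let $h=\varepsilon\tau_{2/\varepsilon}$ and $X=f(\mathrm{AE}(f,S,C,\varepsilon))$, and choose a witness $l(y)$ of each $y\in X$. Say that $l$ *covers* $y$ if $g_Y(l,y)\le(1+\gamma)h(l)$. By Lemma 3.2(ii), it suffices to cover $X$ by few witnesses.

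We select points $y_1,y_2,\dots$ of $X$ and put $l_i=l(y_i)$. Each point is chosen among those not covered by the earlier weights. Then
$$\langle l_i,y_j-y_i\rangle>\gamma h(l_i),\quad\forall i<j.\tag{4.7}$$

Part (i). At step $i$, let $s_i$ be the supremum of $h(l(y))$ over the uncovered points, and select $y_i$ with $h(l_i)\ge s_i/2$. The numbers $t_i=\gamma s_i/2$ are nonincreasing. By (4.7), Lemma 4.4 applies with $A=Y$ to every initial segment of the sequence. The first two estimates in (4.3) bound its length as claimed.

Part (ii). For small ε we have $h=\varepsilon\tau$, and $\tau=\tau_R$ for a fixed $R$. Take $F$ and $a$ from Lemma 3.4(i). For each $\nu\in F$ we cover separately the set of those $y\in X$ for which $h(l(y))\ge a\varepsilon\|l(y)-\nu\|$. These sets exhaust $X$.

Let $X'\ne\emptyset$ be the uncovered part of one such set. We claim that $y_i\in X'$ can be selected so that
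$$\langle\nu,y-y_i\rangle\le\gamma h(l_i)/2,\quad\forall y\in X'.\tag{4.8}$$
Indeed, take a maximizing sequence $(y^k)$ of $\langle\nu,\cdot\rangle$ in $X'$. If $h(l(y^k))$ does not tend to $0$, some $y^k$ will do. Otherwise $l(y^k)\to\nu$ and $g_Y(l(y^k),y^k)\to0$. Then the supremum equals $\sigma_Y(\nu)$, so $\langle\nu,\cdot\rangle$ is constant on $X'$ and any point will do.

Put $\eta=\gamma a\varepsilon/2$, and assume $\eta\le1$. By (4.7) and (4.8),
$$\langle l_i-\nu,y_j-y_i\rangle>\eta\|l_i-\nu\|,\quad\forall i<j,$$
where $l_i-\nu\in e^\perp$. Consider the unit discs in $e^\perp$ centred at the points $\pi(y_i)$. Each has a cap of height $\eta$ that misses all the later discs. These caps are disjoint, lie in a disc of radius 2, and have volume $\gtrsim\eta^{(m+1)/2}$. So there are $O(\varepsilon^{-p/2})$ of them. □

The final volume count is of the kind used in adaptive polyhedral approximation (Kamenev 1992).

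### 4.3 A resolution method

The preceding selection requires knowledge of $Y$. We now give a method of sandwich type (compare Rote 1992) that accesses (P) only through approximate solutions of weighted problems.

Assume $C\subset\operatorname{int}(D)$ and $2/\varepsilon\ge\operatorname{dist}(0,C)$. Put $H=C\cap(2/\varepsilon)B$, $h=\varepsilon\sigma_H$ and $\rho=1+2\kappa$. After $k\ge0$ steps we have data $(l_i,z_i,t_i)$, $i\le k$, and we define
$$Q_k=\{y\in\rho B:\langle l_i,y\rangle\ge\langle l_i,z_i\rangle-t_i/8,\ \forall i\le k\},$$
$$u_k(l)=\min\{\rho\|l\|,\langle l,z_1\rangle,\dots,\langle l,z_k\rangle\},\qquad\Gamma_k=u_k-\sigma_{Q_k}.$$

1. If $\Gamma_k<\gamma h$ on $\Omega$, stop and return the pairs $(l_i,(1+\gamma)h(l_i))$, $i\le k$.
2. Otherwise, let $l_{k+1}$ maximize $\Gamma_k$ on $\{l\in\Omega:\Gamma_k(l)\ge\gamma h(l)\}$, and put $t_{k+1}=\Gamma_k(l_{k+1})$.
3. Find $x\in\mathrm{AMin}(l_{k+1}\circ f,S,t_{k+1}/8)$ and a minimizer $c$ of $\langle l_{k+1},\cdot\rangle$ on $H$. Put $z_{k+1}=f(x)+(1+\gamma)\varepsilon c$, and repeat.

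We count only the weighted problems in step 3. The other operations do not involve (P).

**Theorem 4.6** *Under these assumptions, for each normalized convex program the method returns a representation at precision ε after*
$$\lesssim\ \varepsilon^{-m/2}\int_0^\infty W_{2/\varepsilon}(t)^{1/2}\,\frac{dt}{t}$$
*weighted problems. If $\int_\Omega\tau^{-s}<\infty$ for some $s>m$, this number is $O(\varepsilon^{-m/2})$.*

*Proof* Let $Y'=Y+(1+\gamma)\varepsilon H$. Then $z_i\in Y'\subset Q_k$, so
$$\sigma_{Q_k}\le\sigma_{Y'}=\sigma_Y+(1+\gamma)h\le u_k .$$

Suppose that the method stops after $k$ steps. If $y\in Y$ has a witness $l$, then
$$\langle l,y\rangle<\sigma_{Y'}(l)-\gamma h(l)<\sigma_{Q_k}(l).$$
Hence $y\notin Q_k$, and for some $i$ we have $\langle l_i,y\rangle<\langle l_i,z_i\rangle-t_i/8\le\sigma_{Y'}(l_i)$. By Lemma 3.2(ii), the output is a representation.

We now count the steps with $t<t_k\le2t$. At each of them, $h(l_k)\le2t/\gamma$ and $\Gamma_{k-1}\le2t+\gamma h$ on $\Omega$. Each is of at least one of the following two types.

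*First type: $u_{k-1}(l_k)\ge\sigma_{Y'}(l_k)+t/2$.* Since $g_{Y'}(l_k,z_k)\le t/4$, we have $\langle l_k,z_j-z_k\rangle\ge t/4$ for $j<k$. So the pairs $(l_k,z_k)$ of this type, in reverse order, satisfy the hypotheses of Lemma 4.4 with $A=Y'$ and all tolerances equal to $t/4$.

*Second type: $\sigma_{Q_{k-1}}(l_k)\le\sigma_{Y'}(l_k)-t/2$.* Let $q_k$ minimize $\langle l_k,\cdot\rangle$ on $Q_{k-1}$. Put $y_k=q_k+2te$ and $A=Y+\varepsilon H$. For $l\in\Omega$,
$$g_A(l,y_k)=g_{Y'}(l,q_k)+\gamma h(l)+2t\ge-\Gamma_{k-1}(l)+\gamma h(l)+2t\ge0 .$$
Also $g_A(l_k,y_k)\le4t$. For $j>k$ we have $q_j\in Q_k$, so $\langle l_k,q_j\rangle\ge\sigma_{Y'}(l_k)-t/4$ and $\langle l_k,y_j-y_k\rangle\ge t/4$. Thus Lemma 4.4 applies again, with tolerances $t/4$.

In both cases $M$ depends only on $D$, $e$ and $\kappa$, because $t\le2\rho\max_\Omega\|l\|$. By the third estimate in (4.3), the number of these steps is $\lesssim(t^{-m}|\{h\le Mt\}|)^{1/2}$. Summing over $t=2^j$, $j\in\mathbb Z$, gives the stated bound, which is finite because $\min_\Omega h>0$.

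Finally, Markov's inequality gives $W_R(t)\le t^{-m}\min\{|\Omega|,\,t^s\int_\Omega\tau^{-s}\}$. This proves the last claim. □

## 5 Classification of ε-efficiency concepts

### 5.1 General co-radiant sets

Propositions 4.2(i) and 4.5(i) give the following estimate.

**Theorem 5.1** *There is $K\ge1$, depending only on $D$, $e$ and $\kappa$, such that for every $C$ as in Sect. 2 and $0<\varepsilon\le1/(K\operatorname{dist}(0,C))$,*
$$K^{-1}\Lambda\big(1/(K\varepsilon)\big)^{1/2}\le N_C(\varepsilon)\le K\min\big\{\Lambda(2/\varepsilon),\,J(2/\varepsilon)^{1/2}\big\}.$$

In particular, $N_C(\varepsilon)$ is polynomially bounded in $1/\varepsilon$ if and only if $\Lambda(R)$ is polynomially bounded in $R$. Suppose that $\min_\Omega\tau_R$ is bounded below by a negative power of $R$. Then, by (3.1), the two sides differ only by the rescaling of ε and a factor $O(\log^{1/2}(1/\varepsilon))$.

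**Theorem 5.2** *If every point of $C\cap\operatorname{bd}(D)$ is flat, then $N_C(\varepsilon)<\infty$ for all small ε. Otherwise, $N_C(\varepsilon)=\infty$ for all small ε.*

*Proof* Combine Theorem 5.1 and Lemma 3.4. □

A main reason for refining Kutateladze's notion is to discard weakly efficient points that are not efficient. For $p\ge3$, this aim is incompatible with a bound on the number of weights.

**Corollary 5.3** *Let $p\ge3$. Suppose that $\bigcap_{\varepsilon>0}\mathrm{AE}(f,S,C,\varepsilon)$ is the efficient set of every normalized convex program. Then $N_C(\varepsilon)=\infty$ for all small ε.*

*Proof* Let $q$ be a unit vector on an extreme ray of $D$, and consider the identity on the segment $[0,q]$. The point $q$ is not efficient, so it fails to be ε-efficient for some ε. Hence $C$ contains a positive multiple of $q$. For $p\ge3$, no point of an extreme ray is flat. □

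**Theorem 5.4** *Let $I(C)=\int_\Omega\tau^{1-p}\in(0,\infty]$. Then*
$$I(C)^{1/2}\lesssim\liminf_{\varepsilon\downarrow0}\varepsilon^{(p-1)/2}N_C(\varepsilon)\le\limsup_{\varepsilon\downarrow0}\varepsilon^{(p-1)/2}N_C(\varepsilon)\lesssim I(C)^{1/2}.$$
*In particular, $N_C(\varepsilon)=\Theta(\varepsilon^{-(p-1)/2})$ if and only if $I(C)<\infty$.*

*Proof* The upper bound follows from Theorem 5.1, since $J(R)\le R^mI(C)$. If $C\subset\operatorname{int}(D)$, the lower bound is Proposition 4.2(ii). Otherwise the lower limit is infinite by Proposition 4.2(iii). □

### 5.2 The notions of Kutateladze and Németh

Németh's notion corresponds to a convex set $C=H+D$, and Kutateladze's to $H=\{q\}$.

**Theorem 5.5** *Let $C=H+D$ be convex, where $H\subset D\setminus\{0\}$ is nonempty and compact. Exactly one of the following holds as $\varepsilon\downarrow0$.*

(i) *$C\subset\operatorname{int}(D)$, and $N_C(\varepsilon)=\Theta(\varepsilon^{-(p-1)/2})$.*

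(ii) *$C\cap\operatorname{bd}(D)$ is nonempty and consists of flat points, and $N_C(\varepsilon)=\Theta(\varepsilon^{-p/2})$.*

(iii) *$C\cap\operatorname{bd}(D)$ contains a point that is not flat, and $N_C(\varepsilon)=\infty$.*

*Proof* In case (i), $\tau=\sigma_H$ has a positive minimum on $\Omega$, and Theorem 5.4 applies. Case (ii) follows from Propositions 4.2(iii) and 4.5(ii), and case (iii) from Theorem 5.2. □

### 5.3 Convex Pareto programs

Let $D=\mathbb R^p_+$ and $e=(1,\dots,1)/\sqrt p$. A boundary point of $D$ is flat if and only if exactly one of its components is zero.

Tanaka's notion with the $l_1$ norm is given by $\{y\in D:\sum_iy_i\ge1\}$. Helbig's is given by $C=\{y\in D:\langle b,y\rangle>1\}$, with $b\in\mathbb R^p_+\setminus\{0\}$. The latter set is not closed, but Definition 3.1 still makes sense, and
$$\mathrm{AE}(f,S,\operatorname{cl}(C),\varepsilon)\subset\mathrm{AE}(f,S,C,\varepsilon)\subset\mathrm{AE}(f,S,\operatorname{cl}(C),\theta\varepsilon),\quad\forall\theta>1 .$$
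Since $\kappa>1$ is arbitrary, the orders found for $\operatorname{cl}(C)$ also hold for $C$. Tanaka's set and the closure of Helbig's set have the form $H+D$ with $H$ a simplex, and both meet a coordinate axis. Theorem 5.5 therefore gives the following result.

**Corollary 5.6** *For $D=\mathbb R^p_+$ and small ε, the number $N_C(\varepsilon)$ is as follows.*

| Notion | $N_C(\varepsilon)$ |
|---|---|
| Kutateladze, $q$ with no zero component | $\Theta(\varepsilon^{-(p-1)/2})$ |
| Kutateladze, $q$ with exactly one zero component | $\Theta(\varepsilon^{-p/2})$ |
| Kutateladze, $q\ne0$ with two or more zero components | $\infty$ |
| Helbig or Tanaka, $p=2$ | $\Theta(\varepsilon^{-1})$ |
| Helbig or Tanaka, $p\ge3$ | $\infty$ |

The infinite entries reflect the fact, known since Arrow et al. (1953), that the efficient set of a compact convex set in $\mathbb R^3$ need not be closed.

Outside Németh's class there are many more orders of growth. For $\alpha_i>0$ with $\sum_i\alpha_i=1$, let
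$$C_\alpha=\Big\{y\in\mathbb R^p_+:\prod_iy_i^{\alpha_i}\ge1\Big\},\qquad\beta=\max_{\emptyset\ne A\subset\{1,\dots,p\}}\frac{\#A-1}{\alpha(A)},$$
where $\alpha(A)=\sum_{i\in A}\alpha_i$. Here an improvement is negligible when its weighted geometric mean is less than ε.

**Theorem 5.7**

(i) *$N_{C_\alpha}(\varepsilon)=\Theta(\varepsilon^{-(p-1)/2})$ if and only if $\max_i\alpha_i<1/(p-1)$. In that case the method of Sect. 4.3 attains this order.*

(ii) *For every $\alpha$, $N_{C_\alpha}(\varepsilon)=\varepsilon^{-\beta/2+o(1)}$. If $p\ge3$, the exponent $\beta/2$ takes every value in $[(p-1)/2,\infty)$.*

*Proof* Part (i). By the arithmetic–geometric mean inequality, $\tau(l)=\prod_i(l_i/\alpha_i)^{\alpha_i}$. So $\int_\Omega\tau^{-s}$ is a Dirichlet integral, finite exactly when $s\max_i\alpha_i<1$. Apply Theorems 5.4 and 4.6.

Part (ii). Let $\Phi(x)=\prod_i\max\{1,x_i\}^{\alpha_i}$ and
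$$V(R)=\sup_{s>0}|\{x\in s\Omega:\Phi(x)\le R\}|.$$
If $\tau_R(l)\le t$, some $c\in C_\alpha$ has $c_i\le\min\{R,t/l_i\}$ for all $i$, and so $\Phi(Rl/t)\le R$. Conversely, if $\Phi(Rl/t)\le R$, the vector with components $\min\{R,t/l_i\}$ lies in $C_\alpha$, and so $\tau_{\sqrt pR}(l)\le pt$. Thus $\Lambda(R)\le V(R)\lesssim\Lambda(\sqrt pR)$.

We estimate $V(R)$ for large $R$. Let $\Phi(x)\le R$, let $x_j$ be a largest component, and put $A_\theta=\{i:x_i>\exp\theta\}$. Then
$$\sum_{i\ne j}\log\max\{1,x_i\}=\int_0^\infty\max\{\#A_\theta-1,0\}\,d\theta\le\beta\int_0^\infty\alpha(A_\theta)\,d\theta\le\beta\log R .$$
So the other $m$ components satisfy $\prod_{i\ne j}\max\{1,x_i\}\le R^\beta$. This region of $\mathbb R^m_+$ has volume $O(R^\beta\log^{m-1}R)$, which bounds $V(R)$ from above.

For the lower bound, let $A$ attain $\beta$ and put $T=R^{1/\alpha(A)}$. Consider the points $x\in\mathbb R^p_+$ with $\sum_ix_i=T$ and $x_i\le1$ for $i\notin A$. They satisfy $\Phi(x)\le R$ and form a set of measure $\gtrsim T^{\#A-1}=R^\beta$. Hence $\Lambda(R)=R^{\beta+o(1)}$.

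Each $c\in C_\alpha\cap RB$ has $c_i\ge R^{-1/\alpha_i}$, so (3.1) gives $J(R)=R^{\beta+o(1)}$. The first claim now follows from Theorem 5.1. Finally, $\beta$ is continuous in $\alpha$ and equals $p-1$ when all $\alpha_i$ are equal. For $p\ge3$, it tends to infinity as $\alpha_1\to1$. □

*Remark 5.8* For equal $\alpha_i$, a point is ε-efficient if no feasible point improves on it by a box of volume $\varepsilon^p$ or more. This is stricter than Kutateladze's notion with $q=(1,\dots,1)$, yet it needs the same order of weights.

## 6 Conclusions

For convex programs with compact image in a fixed ball, we have characterized the closed convex co-radiant sets that admit representations by a bounded number of weights. We have also characterized those for which this number is polynomial in $1/\varepsilon$, and those for which it has the least possible order. The number is determined up to constant factors for Németh's notions with a compact generating set, and hence for the notions of Kutateladze, Helbig and Tanaka in Pareto programs. In these cases, quasiconvex scalarizing functions give no better order than linear ones.

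Two questions remain open. For an arbitrary $C$, Theorem 5.1 leaves a gap between $\Lambda^{1/2}$ and $\min\{\Lambda,J^{1/2}\}$. Also, the bound $O(\varepsilon^{-p/2})$ is an existence result, since our method requires $C\subset\operatorname{int}(D)$.
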